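# Regularized EM Algorithms without Resampling: A General Theorem and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi and Caramanis (2015) proved local linear convergence of regularized EM in high dimensions. Their theorem needs fresh samples in every iteration, a strongly contracting population iteration, and a regularization schedule that depends on the unknown sparsity or rank. We remove all three requirements, under a regularity condition that is checked on a single observation. For sparse or low-rank Gaussian mixtures and mixed regression, this gives the minimax error up to a constant, at high and at low signal-to-noise ratio. For a broad class of finite mixtures, it shows that EM with a constant penalty converges locally, with no logarithmic loss, whenever the Fisher information is bounded below. Regression with missing covariates is also covered.

## 1 Introduction

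In this paper we prove a general convergence theorem for regularized EM as it is run in practice, with the same data in every iteration. Our starting point is Theorem 3.1 of Yi and Caramanis (2015), which has three restrictions. Each iteration must receive a fresh batch of samples. The population iteration must contract with room to spare: when all curvature constants equal one, its factor may not exceed $0.15$. Finally, the regularization schedule depends on the sparsity or rank of the target.

Our main result lifts these restrictions together. It uses no resampling, allows any population contraction factor below one, and holds for a schedule that does not involve the sparsity or rank. For $s$-sparse mixed regression with noise level $\sigma$, the error bound $(\sigma+\|\beta^*\|)\sqrt{Ts\log p/n}$ of Yi and Caramanis, where $T$ is the number of iterations, becomes
$$\sigma\max\Big\{1,\frac{\sigma}{\|\beta^*\|}\Big\}\sqrt{\frac{s\log(ep/s)}{n}},$$
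and we prove a matching lower bound. This answers three questions raised in their paper: whether resampling can be avoided, whether the factor $\|\beta^*\|$ can be removed, and whether the phase transition at low signal-to-noise ratio (SNR) persists in high dimensions.

The difficulty is that the sample E-step is not uniformly accurate over a Euclidean ball. We let its error grow with the regularizer norm of the current estimation error, and we run the induction in a norm that mixes the regularizer with the Euclidean norm. An iterate that is poor in one norm is then better in the other, by enough that the contraction factor is preserved.

### Background and Related Work

Balakrishnan et al. (2017) introduced the population-to-sample analysis of EM. The general high-dimensional theories of Wang et al. (2014) and Yi and Caramanis (2015) rely on resampling in their applications, as does the mixed regression analysis of Zhang et al. (2020).

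Resampling has been avoided in particular models with two well-separated components. Cai et al. (2019) do so for Gaussian mixtures. The closest work to ours is Wang, Zhang and Mai (2023), who treat two regressions with unknown weights and covariance. For bounded coefficients and large separation they obtain the error $\log n\,\sqrt{s\log p/n}$, with a schedule that depends on $s$. Section 4.3 removes the factor $\log n$, the large separation and the schedule, and allows any fixed number of components, although its initial neighborhood may be smaller. Städler et al. (2010) study the global maximizer of the penalized likelihood, which EM need not find.

In low dimensions, Wu and Zhou (2021) and Kwon et al. (2019, 2021) analyze EM at every SNR, with rates that are optimal up to logarithmic factors. We borrow the idea of bounding deviations radius by radius from Dwivedi et al. (2020). Our treatment of the score and of the sorted $\ell_1$ norm follows Bellec et al. (2018). We also use a chaining bound of Dirksen (2015) and a population bound of Daskalakis et al. (2017), both stated in Appendix F.

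**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mathbb E_n$ is the sample average. We put $\|X\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{X^2/a^2}\le2\}$; for a vector we take the supremum over unit projections. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

Section 2 describes the algorithm and the models. Section 3 states the main theorem, Section 4 applies it, and Section 5 proves it. Calculations for individual models are in the appendices.

## 2 Regularized EM Algorithm

### 2.1 Algorithm

We observe $n$ i.i.d. samples from a latent variable model with parameter $\beta^*\in\mathbb R^p$. Let $q(\beta'|\beta)$ be the complete-data log-likelihood of one sample at $\beta'$, averaged over the posterior of its latent variable under $\beta$. We assume that $q$ is concave and differentiable in $\beta'$, and $\nabla$ refers to this argument. Put $Q_n=\mathbb E_nq$ and $Q=\mathbb Eq$. Given a convex penalty $\mathcal P:\mathbb R^p\to\mathbb R$, the algorithm is
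$$\beta^{(t)}\in\arg\max_{\beta\in\mathbb R^p}\ Q_n(\beta|\beta^{(t-1)})-\lambda_t\mathcal P(\beta),\qquad t=1,2,\dots\tag{2.1}$$
We assume that maximizers exist, and any of them may be chosen.

### 2.2 Example Models

The first three models are those of Yi and Caramanis. In them, $Z$ is a uniform sign, $x,g\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$, all independent, and $\sigma$ is known. We multiply $q$ by $\sigma^2$ and drop terms free of $\beta'$. Matrix parameters are treated as vectors.

**Gaussian mixture model (GMM).** Here $y=Z\beta^*+\sigma g$, and
$$q(\beta'|\beta)=\tanh(\langle y,\beta\rangle/\sigma^2)\langle y,\beta'\rangle-\tfrac12\|\beta'\|^2.$$

**Mixed linear regression (MLR).** Here $y=Z\langle x,\beta^*\rangle+\sigma\varepsilon$, and
$$q(\beta'|\beta)=y\tanh(y\langle x,\beta\rangle/\sigma^2)\langle x,\beta'\rangle-\tfrac12\langle x,\beta'\rangle^2.$$

**Missing covariate regression (MCR).** Here $y=\langle x,\beta^*\rangle+\sigma\varepsilon$, and each entry of $x$ is hidden independently with probability $\alpha$. If $\bar x_\beta$ and $V_\beta$ are the posterior mean and covariance of $x$, then
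$$q(\beta'|\beta)=-\tfrac12(y-\langle\bar x_\beta,\beta'\rangle)^2-\tfrac12\langle\beta',V_\beta\beta'\rangle.$$

**Smooth index mixtures.** We observe $y\in\mathbb R$ and $X\in\mathbb R^{p\times d}$, and a label $j\in\{1,\dots,m\}$ is hidden. Given $X$, the pair $(y,j)$ has log-density $\ell_j(y,X^\top\beta)$. We call the model *$B$-smooth* if:

- $m$, $d$, $\|\beta^*\|$, and the $\psi_2$ norms of $y$ and of the columns of $X$ are at most $B$;
- each map $a\mapsto\ell_j(y,a)$ is concave and $C^3$, with gradient bounded by $B(1+|y|+\|a\|)$ and with second and third derivatives bounded by $B$.

This class includes mixtures of linear or logistic regressions with unknown weights and sub-Gaussian design.

## 3 General Computational and Statistical Guarantees

### 3.1 Framework

#### 3.1.1 Regularizers

We use only the following consequence of decomposability (Negahban et al., 2012).

**Condition 1 (Penalty Growth).** There are a norm $\mathcal R$ and a number $\Psi>0$ such that
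$$\mathcal P(\beta^*+u)-\mathcal P(\beta^*)\ge\mathcal R(u)-2\Psi\|u\|\quad\text{for all }u.$$

Let $\mathcal R^*$ be the dual norm, let $w\ge\mathbb E\mathcal R^*(g)$ for $g\sim N(0,I_p)$, and define the effective dimension
$$k=\Psi^2w^2.$$
Since $\Psi$ may be enlarged, we assume $k\ge1$. Lemma F.3 verifies the following examples. In the first three, $\mathcal R=\mathcal P$. The second is the penalty of Bogdan et al. (2015), in which $|\beta|_{(1)}\ge|\beta|_{(2)}\ge\cdots$ are the sorted magnitudes.

| Target | Penalty | $w$ | Order of $k$ |
|---|---|---|---|
| $s$-sparse | $\ell_1$ norm | $\sqrt{2\log 2p}$ | $s\log 2p$ |
| $s$-sparse | sorted $\ell_1$ norm $\sum_j\sqrt{\log(2p/j)}\,\lvert\beta\rvert_{(j)}$ | $\sqrt6$ | $s\log(ep/s)$ |
| $p_1\times p_2$, rank $\theta$ | nuclear norm | $\sqrt{p_1}+\sqrt{p_2}$ | $\theta(p_1+p_2)$ |
| arbitrary | none | $\sqrt p$ | $p$ |

In each case $w$ is known without knowing $s$ or $\theta$.

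#### 3.1.2 Contraction of $Q(\cdot|\cdot)$

Write $v$ for the current error and $u$ for a candidate next error. For a single sample, define
$$D(u,v)=\big\langle\nabla q(\beta^*+u|\beta^*+v)-\nabla q(\beta^*|\beta^*),\,u\big\rangle.$$
Suppose that $Q(\cdot|\beta^*)$ is $\gamma$-strongly concave, and that $\|\nabla Q(\beta'|\beta)-\nabla Q(\beta'|\beta^*)\|\le\tau\|\beta-\beta^*\|$ within distance $r$ of $\beta^*$. These familiar assumptions imply
$$\mathbb ED(u,v)\le-\gamma\|u\|^2+\tau\|u\|\|v\|\qquad(\|u\|,\|v\|\le r).\tag{3.1}$$
We will need a version of (3.1) with $\tau<\gamma$, and no larger margin. Increasing $\tau$ if necessary, we fix
$$\gamma/2\le\tau<\gamma,\qquad\kappa\in(\tau/\gamma,1),\qquad\nu=\gamma-\tau/\kappa.$$

#### 3.1.3 Conditions on the sample

Fix $K_0>0$ and $K_1\ge\gamma$. The statistical error condition concerns the single point $\beta^*$, where $\nabla q$ is the score.

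**Condition 2 (Score).** With probability at least $1-\delta$,
$$\langle\nabla Q_n(\beta^*|\beta^*),u\rangle\le K_0\frac w{\sqrt n}\big(\mathcal R(u)+\Psi\|u\|\big)\quad\text{for all }u.$$

The last condition concerns one sample, together with its latent variables. Let $\mathcal Z_h=\{(u,v):\|u\|,\|v\|\le h\}$. For a continuous random function $F$ on $\mathcal Z_h$, put
$$[F]_h=\sup_z\|F(z)\|_{\psi_2}+h\sup_{z\ne z'}\frac{\|F(z)-F(z')\|_{\psi_2}}{\|z-z'\|}.$$

**Condition 3 (Contractive Majorant).** For each $h\in(0,r]$, almost surely $D\le\bar D+W$ on $\mathcal Z_h$. Here $W$ is a random variable that does not depend on $(u,v)$, and $\bar D=f+\sum_{j=1}^JF_jG_j$ with $f$ deterministic. These objects may depend on $h$, the number $J\ge1$ is fixed, and:

- (a) $\mathbb E\bar D(u,v)\le-\gamma\|u\|^2+\tau\|u\|\|v\|+\nu h^2/100$ on $\mathcal Z_h$;
- (b) $\sum_j[F_j]_h[G_j]_h\le h(K_0+K_1h)$;
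- (c) $\mathbb E\exp\{\nu K_0^{-2}(W-\nu h^2/100)\}\le1$.

In the simplest case $\bar D=D$ and $W=0$. Then (a) follows from (3.1), and (b) is a Lipschitz bound. Allowing a majorant lets us truncate, or smooth an E-step that is nearly discontinuous. Condition 3 involves neither $n$ nor the regularizer. Conditions 2 and 3 remain true when $K_0$ or $K_1$ is increased; for (c) this is Jensen's inequality.

### 3.2 Main Results

**Theorem 3.1.** There are absolute constants $C_1,C_2$ with the following property. Assume Conditions 1–3 and
$$n\ge C_2\Big(\frac{K_1+K_0/r}{\nu}\Big)^2\Big(k+\log\log\Big(3+\frac{K_1r}{K_0}\Big)\Big).\tag{3.2}$$
Fix $\beta^{(0)}$ with $\|\beta^{(0)}-\beta^*\|\le r$. With probability at least $1-\delta-27Je^{-k}$, the following holds for all $\bar h\in(0,r]$ and all schedules simultaneously. Put $h_t=\max\{\kappa^tr,\bar h\}$. If
$$C_1\frac w{\sqrt n}(K_0+K_1h_t)\le\lambda_t\le\frac{\nu h_t}{8\Psi}\quad\text{for all }t\ge1,\tag{3.3}$$
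then the iterates (2.1) satisfy $\|\beta^{(t)}-\beta^*\|\le h_t$ for all $t\ge0$. In particular:

(i) The schedule $\lambda_t=2C_1(K_0+K_1r\kappa^t)\,w/\sqrt n$ gives
$$\|\beta^{(t)}-\beta^*\|\le\max\Big\{\kappa^tr,\ \frac{32C_1K_0}{\nu}\sqrt{\frac kn}\Big\}.$$

(ii) The constant choice $\lambda_t=\lambda=C_1(K_0+K_1r)\,w/\sqrt n$ gives
$$\|\beta^{(t)}-\beta^*\|\le\max\{\kappa^tr,\ 8\Psi\lambda/\nu\}.$$

On the same event, these conclusions hold for every data-dependent start with $\|\beta^{(0)}-\beta^*\|+\mathcal R(\beta^{(0)}-\beta^*)/\Psi\le r$.

The proof is given in Section 5.

The schedule in (i) has the form $\lambda_t=\kappa\lambda_{t-1}+\Delta$ proposed by Yi and Caramanis. Their choice corresponds to the upper end of (3.3), which depends on $\Psi$. Ours is at the lower end, which does not. Enlarging $\Psi$ therefore raises the confidence level without changing the algorithm. When $K_1r\lesssim K_0$, part (ii) shows that no schedule is needed.

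The threshold $\tau<\gamma$ cannot be improved. If a latent $N(\beta,I_p)$ vector is not observed at all, then $D(u,v)=-\|u\|^2+\langle u,v\rangle$. Thus (3.1) holds with $\tau=\gamma$, and the data say nothing about $\beta^*$.

Our hypotheses and those of Yi and Caramanis are not nested. We work in the Euclidean norm, and Condition 3 asks for regularity in the current iterate where they use independence. Section 4 verifies it in all of their models.

**Remark 3.2.** Yi and Caramanis suggest avoiding resampling by making their dual-norm error bound uniform over the ball. That bound can fail. In GMM with $\sigma=\|\beta^*\|=1$ and $p=n^3$, take $j$ outside the support and $v=(A/p)\sum_i\operatorname{sgn}(y_{ij})y_i$, with $A$ a large constant. As $n\to\infty$, we have $\|v\|\to0$ and $\max_i|\langle y_i,v\rangle-A\operatorname{sgn}(y_{ij})|\to0$ in probability. Coordinate $j$ of $\nabla Q_n(\beta^*|\beta^*+v)$ is then close to $\sqrt{2/\pi}$, while the population gradient tends to zero.

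## 4 Applications to Example Models

Throughout this section, $\mathcal P$ is a norm or seminorm satisfying Condition 1, and $\beta^{(0)}$ is fixed.

### 4.1 Gaussian Mixture Model and Mixed Linear Regression

Let $\rho=\|\beta^*\|/\sigma>0$ be the SNR, let $\mu=\min\{\rho,1\}$, and fix $\kappa\in[1-\mu^2/200,1)$. Put
$$(r,L)=\big(\|\beta^*\|/2,\ 1\big)\ \text{ for GMM},\qquad(r,L)=\big(\|\beta^*\|/32,\ \log(e/\mu)\big)\ \text{ for MLR}.$$

**Lemma 4.1 (Conditions for GMM and MLR).** Let $\sigma=1$ and $k\le\mu^2n$. In both models, Conditions 2 and 3 hold with
$$\gamma=1,\quad\tau=1-\mu^2/100,\quad K_0=C\mu,\quad K_1=CL,\quad J\le4,\quad\delta=Ce^{-k}.$$

This is proved in Appendices A and B.

**Corollary 4.2 (Recovery at every SNR).** In GMM or MLR, suppose that
$$n\ge CL^2\mu^{-4}\big(k+\log\log(3+\rho+L)\big).\tag{4.1}$$
Take $\lambda_t=C'\sigma(\mu+L\rho\kappa^t)\,w/\sqrt n$ for a suitable absolute constant $C'$. With probability at least $1-Ce^{-k}$,
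$$\|\beta^{(t)}-\beta^*\|\le\max\Big\{\kappa^tr,\ \frac{C\sigma}{\mu}\sqrt{\frac kn}\Big\}\quad\text{for all }t,$$
provided that $\|\beta^{(0)}-\beta^*\|\le r$.

*Proof.* Rescale to $\sigma=1$. Enlarge the constants in Lemma 4.1 so that $K_0/\mu=K_1r/(L\rho)$. Since $\mu^2/200\le\nu\le\mu^2/100$ and $K_0/r\le C$, inequality (4.1) implies (3.2). Apply Theorem 3.1(i). ∎

The tuning needs $\rho$ only up to a constant factor, and $\|\beta^{(0)}\|/\sigma$ supplies that. Yi and Caramanis require a large SNR. Their relative radii are $1/4$ for GMM, $1/240$ for sparse MLR and $1/1600$ for low-rank MLR.

The corollary also covers ordinary EM, by taking $\mathcal P=0$. For MLR, it then removes the factor $\log(n\rho)$ from the error bound of Kwon et al. (2021, Theorem 1(a)), from a smaller initial neighborhood. They conjectured that the dependence on $\log\rho$ could be removed.

**Proposition 4.3 (Lower bound).** Let $\Theta$ consist of the parameters of norm $\rho\sigma$ in one of two classes:

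- $s$-sparse vectors, with $2\le s\le p/2$ and $k=s\log(ep/s)$;
- matrices of rank at most $\theta\le\min\{p_1,p_2\}$, with $k=\theta(p_1+p_2)$.

If $k\ge C$, then in both GMM and MLR,
$$\inf_{\hat\beta}\sup_{\beta^*\in\Theta}\mathbb E\min_\pm\|\hat\beta\pm\beta^*\|\ge c\,\sigma\min\Big\{\rho,\ \frac1\mu\sqrt{\frac kn}\Big\}.$$
This remains true when a valid $\beta^{(0)}$ is supplied.

The proof, in Appendix E, adapts the Fano arguments used for related bounds by Chen et al. (2014), Wu and Zhou (2021) and Lyu and Xia (2022).

Thus the sorted $\ell_1$ and nuclear norms give minimax errors in Corollary 4.2. For $k\le n$, the lower bound at $\rho=(k/n)^{1/4}$ has order $\sigma(k/n)^{1/4}$. This is the transition conjectured by Yi and Caramanis.

For $\rho\le1$, the proposition also shows that $n\gtrsim k/\rho^4$ is necessary for a small relative error. In that range, (4.1) is sharp for GMM. For MLR it exceeds this threshold by logarithmic factors in $1/\rho$, a gap that we leave open. We also do not treat $n<k$, part of which Yi and Caramanis cover for GMM at large SNR.

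### 4.2 Missing Covariate Regression

In this subsection and the next, constants may depend on $B\ge1$.

**Lemma 4.4 (Conditions for MCR).** Let $\sigma=1$, $\|\beta^*\|\le B$, $\alpha\le c$ and $k\le n$. Conditions 2 and 3 hold with $r=B$, $\gamma=0.9$, $\tau=0.45$, $\kappa=3/4$, $K_0,K_1,J\le C$ and $\delta=Ce^{-k}$.

The proof is in Appendix C. Rescaling and Theorem 3.1(ii) give the following.

**Corollary 4.5.** Suppose that $\|\beta^*\|\le B\sigma$, $\alpha\le c$ and $n\ge Ck$. Start within distance $B\sigma$ of $\beta^*$, for instance at zero, and take $\lambda_t=C'\sigma w/\sqrt n$. With probability at least $1-Ce^{-k}$, for all $t$,
$$\|\beta^{(t)}-\beta^*\|\le\sigma\max\big\{(3/4)^tB,\ C\sqrt{k/n}\big\}.$$

### 4.3 Smooth Index Mixtures

For these models, contraction need not be assumed. Let $\mathcal I$ be the Fisher information, that is, the negative Hessian of the population log-likelihood at $\beta^*$.

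**Corollary 4.6 (Nonsingular information suffices).** Consider a $B$-smooth index mixture with $\mathcal I\succeq I_p/B$. There are constants $c,C,C'$ and $\kappa<1$, depending only on $B$, with the following property. If $n\ge Ck$, $\|\beta^{(0)}-\beta^*\|\le c$ and $\lambda_t=C'w/\sqrt n$, then with probability at least $1-Ce^{-k}$,
$$\|\beta^{(t)}-\beta^*\|\le C\big(\kappa^t+\sqrt{k/n}\big)\quad\text{for all }t.$$

The proof is in Appendix D.

As an example, take a mixture of $m\le B$ linear regressions with unit Gaussian noise and $x\sim N(0,\Sigma)$. Let the unknown $\Sigma$ have eigenvalues in $[1/B,B]$. Suppose that the unknown weights are at least $1/B$, that $\|\beta_j^*\|\le B$, and that $\|\beta_j^*-\beta_l^*\|\ge1/B$ for $j\ne l$. Parametrize the weights by log-odds, and leave those unpenalized. Appendix D shows that Corollary 4.6 applies, with a larger $B$. If the $\beta_j^*$ are $s$-sparse, the sorted $\ell_1$ penalty therefore gives error $C\sqrt{s\log(ep/s)/n}$ at any fixed separation.

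## 5 Proof of Main Result

We first turn the pointwise bounds of Condition 3 into a uniform one.

**Lemma 5.1.** Let $F,G$ be continuous random functions on $\mathcal Z_h$, and let $x\ge1$. With probability at least $1-4e^{-x}$, for all $z=(u,v)\in\mathcal Z_h$,
$$|(\mathbb E_n-\mathbb E)F(z)G(z)|\le C[F]_h[G]_h(\vartheta+\vartheta^2),\qquad\vartheta=\frac{w(\mathcal R(u)+\mathcal R(v))}{h\sqrt n}+\sqrt{\frac xn}.$$

*Proof.* Normalize so that $[F]_h=[G]_h=1$, and write $FG=(\frac{F+G}2)^2-(\frac{F-G}2)^2$. For $j\ge0$ let
$$T_j=\{z\in\mathcal Z_h:w(\mathcal R(u)+\mathcal R(v))\le2^jh\sqrt x\}.$$
By duality, $T_j/h$ has Gaussian width at most $2^{j+1}\sqrt x$. Apply Lemma F.1 to both squares, with $4^jx$ in place of $x$. The deviation on $T_j$ is at most $C(2^j\sqrt{x/n}+4^jx/n)$, except with probability $2e^{-4^jx}$. These probabilities sum to at most $4e^{-x}$. Finally, the first $j$ with $z\in T_j$ satisfies $2^j\sqrt{x/n}\le2\vartheta$. ∎

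**Proof of Theorem 3.1.**

*Step 1: one event for all radii.* Put $\underline h=8C_1K_0\sqrt{k/n}/\nu$. Taking $t$ large in (3.3) shows that $\bar h\ge\underline h$. For each dyadic radius $H=2^{-j}r\ge\underline h$, where $j\ge0$, set
$$x_H=\frac{c_0\,n\nu^2H^2}{(K_0+K_1H)^2}.$$
Here $c_0\le1/100$ is a small absolute constant. We choose $c_0$ first, then $C_1$, then $C_2$. Since $K_1\ge\nu$, we have $x_H\le n$.

If $H\le K_0/K_1$, then $x_H\ge k(H/\underline h)^2$ for large $C_1$. There are at most $N=1+\log_2(1+K_1r/K_0)$ other radii. For each of them, (3.2) gives $x_H\ge c_0n\nu^2/(4K_1^2)\ge k+\log N$. Hence
$$\sum_He^{-x_H}\le3e^{-k}.$$

At radius $H$, apply Lemma 5.1 with $x=x_H$ to each product in Condition 3. Consider pairs such that
$$(u,v)\in\mathcal Z_H,\qquad w(\mathcal R(u)+\mathcal R(v))\le H\sqrt n.\tag{5.1}$$
For these, $\vartheta\le2$. So (b) gives, for small $c_0$,
$$(\mathbb E_n-\mathbb E)\bar D\le C\frac w{\sqrt n}(K_0+K_1H)(\mathcal R(u)+\mathcal R(v))+\frac{\nu H^2}{100}.$$
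By (c) and Markov's inequality, $\mathbb E_nW\le\nu H^2/50$, except with probability $\exp\{-n\nu^2H^2/(100K_0^2)\}\le e^{-x_H}$. Adding (a) and Condition 2, we obtain under (5.1)
$$\begin{aligned}\langle\nabla Q_n(\beta^*+u|\beta^*+v),u\rangle\le{}&-\gamma\|u\|^2+\tau\|u\|\|v\|+\frac{\nu H^2}{25}\\&+C\frac w{\sqrt n}(K_0+K_1H)\big(\mathcal R(u)+\mathcal R(v)+\Psi\|u\|\big).\end{aligned}\tag{5.2}$$

The fixed initial error $v_0=\beta^{(0)}-\beta^*$ may have a large $\mathcal R$ norm. To handle it, repeat the argument at $H=r$ for the functions $(u,v)\mapsto F_j(u,v_0)$ and $(u,v)\mapsto G_j(u,v_0)$, evaluated at $(u,0)$. This gives (5.2) for $v=v_0$, with $\mathcal R(v)$ deleted from both (5.1) and (5.2).

The total failure probability is at most $\delta+27Je^{-k}$. The rest of the proof is deterministic.

*Step 2: the M-step.* Let $v=\beta^{(t-1)}-\beta^*$, and let $u$ be a nonzero point on the segment from $0$ to $\beta^{(t)}-\beta^*$. The concave function
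$$a\mapsto Q_n(\beta^*+au|\beta^*+v)-\lambda_t\mathcal P(\beta^*+au)$$
has a maximizer $a\ge1$, so its left derivative at $1$ is nonnegative. Convexity of $\mathcal P$ and Condition 1 then give
$$\langle\nabla Q_n(\beta^*+u|\beta^*+v),u\rangle\ge\lambda_t\big(\mathcal P(\beta^*+u)-\mathcal P(\beta^*)\big)\ge\lambda_t\big(\mathcal R(u)-2\Psi\|u\|\big).\tag{5.3}$$

*Step 3: induction in a mixed norm.* Define
$$\Lambda_t=\frac{C_1}9\frac w{\sqrt n}(K_0+K_1h_t),\qquad\|u\|_{(t)}=\|u\|+\frac{4\Lambda_t}{\gamma h_t}\mathcal R(u).$$
Then $\lambda_t\ge9\Lambda_t$. We prove that $\|\beta^{(t)}-\beta^*\|_{(t)}\le h_t$ for all $t\ge1$.

Suppose that this fails for the first time at step $t$. Write $h=h_t$, and choose $u$ on the segment of Step 2 with $\|u\|_{(t)}=h$. Put $a=\Lambda_t\mathcal R(u)$. Put $b=\Lambda_t\mathcal R(v)$ if $t>1$, and $b=0$ if $t=1$. We have $h\le h_{t-1}\le h/\kappa\le2h$ and $\Lambda_{t-1}\ge\Lambda_t$. The induction hypothesis therefore gives
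$$\|u\|=h-\frac{4a}{\gamma h},\qquad\|v\|\le\frac h\kappa-\frac{2b}{\gamma h}.$$
Since $\|u\|\le h$ and $\tau\ge\gamma/2$, it follows that
$$-\gamma\|u\|^2+\tau\|u\|\|v\|\le-\nu h^2+8a-b.\tag{5.4}$$

Choose a dyadic radius with $h_{t-1}\le H<2h_{t-1}\le4h$. Because $K_1\ge\gamma$ and $C_1\ge9$, the two mixed-norm bounds imply (5.1), in its modified form when $t=1$. For large $C_1$, the last term in (5.2) is at most $a+b+\Lambda_t\Psi h$. Its term $b$ cancels against (5.4), leaving
$$\langle\nabla Q_n(\beta^*+u|\beta^*+v),u\rangle\le-\tfrac9{25}\nu h^2+9a+\Lambda_t\Psi h.$$
By (5.3), the left side is at least $9a-2\lambda_t\Psi h$. With (3.3), this yields
$$\tfrac9{25}\nu h^2\le\tfrac{19}9\lambda_t\Psi h\le\tfrac{19}{72}\nu h^2,$$
a contradiction. This proves the main assertion.

For a data-dependent start, note that $\Lambda_0\le2\lambda_1/9\le\nu r/(36\Psi)$. The stated assumption then gives $\|v_0\|_{(0)}\le r$, so the first step can be treated like all the others.

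*Step 4: the two schedules.* For large $C_2$, (3.2) implies $32C_1(K_1+K_0/r)\sqrt{k/n}\le\nu$.

For (i), take $\bar h=32C_1K_0\sqrt{k/n}/\nu$. Then $\bar h\le r$ and $K_1\bar h\le K_0$, which gives the lower bound in (3.3). The upper bound follows from $8\Psi\lambda_t/\nu\le\bar h/2+\kappa^tr/2$.

For (ii), take $\bar h=8\Psi\lambda/\nu\le r$. Both bounds follow from $\bar h\le h_t\le r$. ∎

## A Proofs about Gaussian Mixture Model

We prove Lemma 4.1 for GMM. Since $q$ is even in $y$, we may take $y=\beta^*+g$. Put $T_v=\tanh\langle y,\beta^*+v\rangle$. The score is the centered vector $T_0y-\beta^*$, and
$$D=-\|u\|^2+(T_v-T_0)\langle y,u\rangle.$$
For $\beta=\beta^*+v$ with $\|v\|\le\rho/2$, both $\|\beta\|$ and $\langle\beta^*,\beta\rangle/\|\beta\|$ are at least $\rho/2$. Lemma F.2 thus gives (3.1), because $e^{-\rho^2/8}\le\tau$. Let $\rho_0\ge1$ be a large absolute constant.

**Case $\rho\le\rho_0$.** Here $\|y\|_{\psi_2}\le C$ and $\|T_0\|_{\psi_2}\le C\mu$. Lemma F.4 gives Condition 2. Both $[T_v-T_0]_h$ and $[\langle y,u\rangle]_h$ are at most $Ch$, so Condition 3 holds with $\bar D=D$ and $W=0$.

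**Case $\rho>\rho_0$.** Define
$$\Xi_v=\frac{|\langle g,\beta^*\rangle|+|\langle g,v\rangle|}{\rho},\qquad S_v=2\rho e^{-\rho^2/4}+8(\Xi_v-\rho/8)_+.$$
Then $[S]_h\le C$ for $h\le r$, and $\sup_{\|v\|\le r}\mathbb ES_v^2\to0$ as $\rho\to\infty$.

If $\Xi_v\le\rho/4$, then $\langle y,\beta^*+av\rangle\ge\rho^2/4$ for all $a\in[0,1]$. Otherwise $S_v\ge\rho$. It follows that
$$\rho\sup_{a\in[0,1]}\operatorname{sech}\langle y,\beta^*+av\rangle\le S_v,\qquad\rho(1-T_0)\le2S_0.\tag{A.1}$$
The score equals $T_0g+\rho(T_0-1)\cdot\beta^*/\rho$, so Lemma F.4 again gives Condition 2.

Differentiating along a segment and using (A.1), we get
$$|T_v-T_{v'}|\le\|v-v'\|\int_0^1S_{v+a(v'-v)}\,da+|\langle g,v-v'\rangle|.$$
Hence $[T_v-T_0]_h\le Ch$. On $\mathcal Z_h$, the mean value theorem and (A.1) also give
$$|(T_v-T_0)\langle\beta^*,u\rangle|\le hS_v\big(hS_v+|\langle g,v\rangle|\big).$$
Take $W=0$ and
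$$\bar D=-\|u\|^2+(T_v-T_0)\langle g,u\rangle+hS_v\big(hS_v+|\langle g,v\rangle|\big).$$
The sum in (b) is at most $Ch^2$. Moreover, $\mathbb E(\bar D-D)\le Ch^2\|S_v\|_{L^2}\le\nu h^2/100$ when $\rho_0$ is large. This proves (a). ∎

## B Proofs about Mixed Linear Regression

We prove Lemma 4.1 for MLR. By evenness, we may take $y=a+\varepsilon$, where $a=\langle x,\beta^*\rangle=\rho g_1$ and $g_1\sim N(0,1)$. Put $U=\langle x,u\rangle$, $V=\langle x,v\rangle$, and
$$\xi=y\tanh(ya)-a,\qquad\phi(V)=y\big[\tanh(y(a+V))-\tanh(ya)\big].$$
The score is $\xi x$, and $D=-U^2+\phi(V)U$. The function $\phi$ vanishes at zero, is $y^2$-Lipschitz, and is bounded by $2|y|$.

### B.1 Population contraction

Let $\|v\|\le\rho/32$. Write $V=\|v\|(g_1\cos\varphi+g_2\sin\varphi)$, with $\sin\varphi\ge0$ and $g_2$ an independent standard normal variable. For $j=1,2$, let
$$E_j=\{V/a<-1/j\},\qquad\eta_j=j/(32-j).$$
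On $E_j$ we have $0<-g_1/g_2<\eta_j$, and hence $V^2\le(1+\eta_j^2)g_2^2\|v\|^2$. Given $g_2$, the probability of $E_j$ is at most $\eta_j|g_2|/\sqrt{2\pi}$. Therefore
$$\mathbb E\big[V^2\max\{g_1^2,1\}1_{E_j}\big]\le\frac{\eta_j(1+\eta_j^2)(2+8\eta_j^2)}\pi\|v\|^2\le\tfrac23\eta_j\|v\|^2.\tag{B.1}$$

Let $\mathcal M$ be the one-dimensional map of Lemma F.2, and put $b=a+V$. Then $\mathbb E[\phi(V)\mid x]=\mathcal M(a,b)-a$. With $\omega=\min\{a^2,1\}$, we claim that
$$(\mathcal M(a,b)-a)^2\le V^2\big(1-\tfrac15\omega+\tfrac15\omega1_{E_2}+3\omega1_{E_1}\big).\tag{B.2}$$
By symmetry, assume $a>0$. There are three cases.

- Outside $E_2$ we have $b\ge a/2$. Lemma F.2 gives the factor $e^{-a^2/4}\le1-\omega/5$.
- On $E_2\setminus E_1$ we have $b\ge0$, and the lemma gives the factor $1$.
- On $E_1$ we have $b<0$, so $|\mathcal M(a,b)-a|=a+\mathcal M(a,|b|)$. Since $|\tanh z|\le|z|$, we have $\mathcal M(a,|b|)\le(1+a^2)|b|$. By monotonicity and Lemma F.2, also $\mathcal M(a,|b|)\le\mathcal M(a,a+|b|)\le a+|b|$. Thus $|\mathcal M(a,b)-a|\le(1+\omega)|V|$, and $(1+\omega)^2\le1+3\omega$.

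Next, $\mu^2\min\{g_1^2,1\}\le\omega\le\mu^2\max\{g_1^2,1\}$. Chebyshev's association inequality gives
$$\mathbb E\big[g_1^2\min\{g_1^2,1\}\big]\ge\mathbb E\min\{g_1^2,1\}=1-\sqrt{2/(\pi e)}>\tfrac12.$$
Hence $\mathbb E[V^2\omega]\ge\mu^2\|v\|^2/2$. Combining this with (B.1) and (B.2),
$$\mathbb E(\mathcal M(a,b)-a)^2\le\Big[1-\mu^2\Big(\frac1{10}-\frac2{225}-\frac2{31}\Big)\Big]\|v\|^2\le\Big(1-\frac{\mu^2}{40}\Big)\|v\|^2.$$
Cauchy–Schwarz now gives (3.1) with $\tau=1-\mu^2/100$.

### B.2 Condition 3

Let $\rho_0\ge1$ be a large absolute constant. Put $\mathcal B=\{|a|\ge4|\varepsilon|\}$ if $\rho>\rho_0$, and $\mathcal B=\emptyset$ otherwise. In both cases $\|y1_{\mathcal B^c}\|_{\psi_2}\le C$. In the first case this is because $|y|\le5|\varepsilon|$ on $\mathcal B^c$.

On $\mathcal B$ we have $\frac34|a|\le|y|\le\frac54|a|$, and
$$|\phi(V)|\le\bar\phi(V):=2a^2\operatorname{sech}^2(a^2/11)\,|V|+\tfrac52\min\big\{|a|,\ (-8V\operatorname{sgn}a-6|a|)_+\big\}.$$
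Indeed, if $V/a\ge-7/8$, the first term suffices by the mean value theorem. Otherwise the second term is $\frac52|a|\ge2|y|$. The function $\bar\phi$ is $C$-Lipschitz and vanishes at zero.

Set $M=C_3\log\frac2{\mu\min\{h,1\}}$. Split $\mathcal B^c$ into $\mathcal A=\mathcal B^c\cap\{y^2>M\}$ and $\mathcal C=\mathcal B^c\cap\{y^2\le M\}$. For any prescribed $c_1>0$, a large enough $C_3$ gives
$$\Pr(\mathcal A)^{1/2}\le c_1\mu^2\min\{h,1\}^2.\tag{B.3}$$
Since $\phi(V)U\le y^2+U^2$, we have $D\le\bar D+W$ with
$$\bar D=-U^2+1_{\mathcal C}\,\phi(V)U+1_{\mathcal A}U^2+1_{\mathcal B}\,\bar\phi(V)|U|,\qquad W=y^21_{\mathcal A}.$$

**Part (a).** If $\rho\le\rho_0$, then
$$\mathbb E(\bar D-D)\le\mathbb E1_{\mathcal A}(U^2+y^2|UV|)\le Ch^2\Pr(\mathcal A)^{1/2},$$
so (3.1) and (B.3) suffice.

Now let $\rho>\rho_0$. The second term of $\bar\phi$ is nonzero only when $V/a<-3/4$, so it is at most $\frac{10}3|V|1_{E_2}$. By (B.1), its second moment is at most $\|v\|^2/2$.

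The first term of $\bar\phi$ and the variable $1_{\mathcal C}|\phi(V)|$ are bounded by $|V|$ times $2a^2\operatorname{sech}^2(a^2/11)$ and $25\varepsilon^21_{\mathcal B^c}$, respectively. Both multipliers tend to zero in $L^4$ as $\rho\to\infty$, and neither involves $M$ or $v$. For large $\rho_0$, Hölder's inequality therefore gives
$$\mathbb E\bar D\le-\|u\|^2+0.9\|u\|\|v\|+Ch^2\Pr(\mathcal A)^{1/2}.$$
Again (B.3) gives (a).

**Part (b).** We have $[1_{\mathcal C}\phi(V)]_h\le CMh$, and every other factor has $[\cdot]_h\le Ch$. Also $\log(1/\min\{h,1\})\le\log(1/\mu)+\mu/h$. So the sum in (b) is at most $CMh^2\le Ch(\mu+Lh)$.

**Part (c).** Take $K_0/\mu$ large, so that $\zeta=\nu/K_0^2$ is at most a small absolute constant. Since $W\le y^21_{\mathcal B^c}$, Cauchy–Schwarz and (B.3) give
$$\log\mathbb Ee^{\zeta W}\le\zeta\,\mathbb E[We^{\zeta W}]\le C\zeta\Pr(\mathcal A)^{1/2}\le\zeta\nu h^2/100.$$

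### B.3 Condition 2

We have $\mathbb E[\xi\mid x]=0$. If $|a|<4|\varepsilon|$, then $|\xi|\le9|\varepsilon|$. Otherwise $|\xi|\le|\varepsilon|+2|y|e^{-2ya}\le|\varepsilon|+C$. In addition, $|\xi|\le(1+y^2)|a|$. Thus $\|\xi\|_{\psi_2}\le C$ and $\|\xi\|_{L^4}\le C\mu$.

By Cauchy–Schwarz, each of the centered variables $Y=\xi g_1$ and $Y=\xi^2-\mathbb E\xi^2$ satisfies $\mathbb E[Y^2e^{c|Y|}]\le C\mu^2$. Bernstein's inequality and $k\le\mu^2n$ give, with probability at least $1-4e^{-k}$,
$$|\mathbb E_n\xi g_1|\le C\mu\sqrt{k/n},\qquad\mathbb E_n\xi^2\le C\mu^2.$$

Let $\Pi$ be the projection orthogonal to $\beta^*$. Given the sample values of $(g_1,\varepsilon)$, the vector $\Pi\,\mathbb E_n\xi x$ has the law of $(\mathbb E_n\xi^2/n)^{1/2}\Pi g$. The function
$$g\mapsto\sup\{\langle\Pi g,u\rangle:\mathcal R(u)+\Psi\|u\|\le1\}$$
is $1/\Psi$-Lipschitz, and its mean is at most $w$ by Jensen's inequality. By Gaussian concentration, it is at most $w+\sqrt{2k}/\Psi\le3w$ with probability at least $1-e^{-k}$. The component of $\mathbb E_n\xi x$ along $\beta^*$ contributes at most $C\mu w\Psi\|u\|/\sqrt n$. Adding the two proves Condition 2. ∎

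## C Proofs about Missing Covariate Regression

We prove Lemma 4.4. Subscripts $o$ and $m$ keep the observed and the missing coordinates, respectively, and set the others to zero. Let $P_m$ project on the missing coordinates, and put $s_\beta=1+\|\beta_m\|^2$. Then
$$\bar x_\beta=x_o+\frac{y-\langle x_o,\beta\rangle}{s_\beta}\beta_m,\qquad V_\beta=P_m-\frac{\beta_m\beta_m^\top}{s_\beta},$$
$$\nabla q(\beta'|\beta)=(y-\langle\bar x_\beta,\beta'\rangle)\bar x_\beta-V_\beta\beta'.$$

On the ball of radius $2B$, the maps $\beta\mapsto\beta_m/s_\beta$ and $\beta\mapsto V_\beta$ are bounded and Lipschitz, uniformly over the missing pattern. Hence $\|\bar x_\beta\|_{\psi_2}\le C$ and $\|\bar x_\beta-\bar x_{\tilde\beta}\|_{\psi_2}\le C\|\beta-\tilde\beta\|$. With $\beta=\beta^*+v$ and $\beta'=\beta^*+u$, this gives
$$[y-\langle\bar x_\beta,\beta'\rangle]_h\le C,\qquad[\langle\bar x_\beta,u\rangle]_h+[\langle V_\beta\beta',u\rangle]_h\le Ch.$$
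The same bounds hold with $\beta=\beta'=\beta^*$. So (b) and (c) hold with $\bar D=D$ and $W=0$.

For (a), put $b=\langle\beta_m,\beta^*\rangle/s_\beta$. Given the pattern, $\eta=y-\langle x_o,\beta^*\rangle$ is $N(0,s_{\beta^*})$ and independent of $x_o$. Also $y-\langle\bar x_\beta,\beta^*\rangle=(1-b)\eta+b\langle x_o,v\rangle$. Taking expectations,
$$\nabla Q(\beta^*|\beta)=\mathbb E\Big[bv_o+v_m+\frac{(1-b)(s_{\beta^*}-s_\beta)-b\|v_o\|^2}{s_\beta}\beta_m\Big].$$
We have $\mathbb Ev_m=\alpha v$, $|b|\le C$ and $|s_{\beta^*}-s_\beta|\le C\|v_m\|$. By Cauchy–Schwarz, $\mathbb E|b|\le C\alpha$ and $\mathbb E\|v_m\|\|\beta_m\|\le C\alpha\|v\|$. Therefore $\|\nabla Q(\beta^*|\beta)\|\le C\alpha\|v\|$. In particular, the score is centered, and Lemma F.4 gives Condition 2.

Finally, $V_\beta\succeq0$ and $\|\langle\bar x_\beta,u\rangle\|_{L^2}\ge(\sqrt{1-\alpha}-C\sqrt\alpha)\|u\|$. For small $\alpha$, we conclude that
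$$\mathbb ED\le-\mathbb E\langle\bar x_\beta,u\rangle^2+C\alpha\|u\|\|v\|\le-0.9\|u\|^2+0.45\|u\|\|v\|.\qquad∎$$

## D Proofs about Smooth Index Mixtures

### D.1 Proof of Corollary 4.6

For $\zeta=(a',a)\in\mathbb R^{2d}$, define
$$\Phi(\zeta)=\sum_j\pi_j(a)\,\nabla\ell_j(y,X^\top\beta^*+a'),$$
where the probabilities $\pi_j(a)$ are proportional to $\exp\ell_j(y,X^\top\beta^*+a)$. At $\zeta=(X^\top u,X^\top v)$ we have $D=\langle\Phi(\zeta)-\Phi(0),X^\top u\rangle$.

Put $A=1+|y|+\|X^\top\beta^*\|$, so that $\|A\|_{\psi_2}\le C$. Then $\|\Phi(\zeta)\|\le C(A+\|\zeta\|)$, and the first two derivatives of $\Phi$ are bounded by $C(A+\|\zeta\|)^3$. The score $X\Phi(0)$ is centered, because $\beta^*$ maximizes the population log-likelihood. So Lemma F.4 gives Condition 2.

**Contraction.** We use the missing information decomposition of Dempster et al. (1977). Let
$$\mathcal I_c=-\mathbb E[X\,\partial_{a'}\Phi(0)X^\top],\qquad\mathcal I_m=\mathbb E[X\,\partial_a\Phi(0)X^\top].$$
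The matrix $\partial_a\Phi(0)$ is the posterior covariance of $\nabla\ell_j$, so $\mathcal I_m\succeq0$. Differentiating $\log\sum_je^{\ell_j}$ twice gives $\mathcal I=\mathcal I_c-\mathcal I_m$. Thus, for some $c_1\in(0,1/2]$,
$$I_p/B\preceq\mathcal I_c\preceq CI_p,\qquad0\preceq\mathcal I_m\preceq(1-c_1)\mathcal I_c.$$

For the analysis only, change variables to $\mathcal I_c^{1/2}\beta$. This changes distances, $\psi_2$ norms, $\Psi$ and $w$ by at most constant factors; for $w$ this follows from Jensen's inequality. We may therefore assume $\mathcal I_c=I_p$. For $r\le1$, Taylor's theorem and Hölder's inequality give
$$\mathbb ED\le-\|u\|^2+(1-c_1)\|u\|\|v\|+C\|u\|(\|u\|+\|v\|)^2.$$
So for a small constant $r$, (3.1) holds with $\gamma=1-c_1/3$ and $\tau=1-2c_1/3$. Let $\kappa=(1+\tau/\gamma)/2$.

**Majorant.** For $M\ge1$, let $\Pi_M$ project onto the ball of radius $M$ in $\mathbb R^{2d}$. Put
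$$\Phi_M(\zeta)=1\{A\le M\}\big(\Phi(\Pi_M\zeta)-\Phi(0)\big).$$
This function is $CM^3$-Lipschitz and vanishes at zero. It equals $\Phi(\zeta)-\Phi(0)$ when $A+\|\zeta\|\le M$. By the linear growth of $\Phi$,
$$\|\Phi(\zeta)-\Phi(0)-\Phi_M(\zeta)\|\le S:=C(A+\|\zeta\|-M/2)_+.$$
Here $[S]_h\le C$ and $\|S\|_{L^2}\le CM^{-3}$.

Take $W=0$, $M^3=C_3/h$ and
$$\bar D=\langle\Phi_M(\zeta),X^\top u\rangle+S\|X^\top u\|.$$
Then $\mathbb E(\bar D-D)\le Ch^2/C_3$, which gives (a) for large $C_3$. There are $d+1$ products, and the sum in (b) is at most $CM^3h^2+Ch\le Ch$. Theorem 3.1(ii) completes the proof. ∎

### D.2 Mixtures of $m$ regressions

The smoothness assumptions are immediate. To leave the log-odds unpenalized, add their Euclidean norm to $\mathcal R$. This increases $\Psi$ by at most $1$ and $w$ by at most $\sqrt m$.

It remains to bound $\mathcal I$ below. Let $\omega_j$ be the weights, $\varphi$ the standard normal density, and $a_j=\langle x,\beta_j^*\rangle$. Consider a direction $u=(u_0,u_1,\dots,u_m)$, and let $b_j$ be the derivative of $\log\omega_j$ along the log-odds direction $u_0$. Then $\langle u,\mathcal Iu\rangle$ is the second moment of
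$$\frac{\sum_j\omega_j\varphi(y-a_j)\big[b_j+(y-a_j)\langle x,u_j\rangle\big]}{\sum_j\omega_j\varphi(y-a_j)}.$$
For almost every $x$ the $a_j$ are distinct. The $2m$ functions $\varphi(y-a_j)$ and $(y-a_j)\varphi(y-a_j)$ are then linearly independent. So the second moment is positive unless $u=0$.

Whitening $x$ changes norms by constant factors. After whitening and a rotation, all the $\beta_j^*$ and $u_j$ lie in $\mathbb R^{2m}$. For unit $u$, the second moment is thus a positive continuous function on a compact set that does not depend on $p$. Its minimum gives the required bound. ∎

## E Proof of the Lower Bound

We prove Proposition 4.3 with $\sigma=1$. We first show that, in both models, $\|\beta\|=\|\beta'\|=\rho$ implies
$$\mathrm{KL}(P_\beta\|P_{\beta'})\le3\mu^2\|\beta-\beta'\|^2.\tag{E.1}$$
Revealing the label gives the bound $\|\beta-\beta'\|^2/2$, which settles $\rho\ge1$.

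For GMM, the divergence is $\chi(\rho^2)-\chi(\langle\beta,\beta'\rangle)$, where $\chi(a)=\mathbb E\log\cosh(a+\rho\varepsilon)$. This function is even and $0\le\chi''\le1$. So the divergence is at most $\rho^2(\rho^2-\langle\beta,\beta'\rangle)=\rho^2\|\beta-\beta'\|^2/2$.

For MLR, condition on $x$, and put $a=|\langle x,\beta\rangle|$ and $b=|\langle x,\beta'\rangle|$. The derivative of the conditional divergence in $b$ is $\mathcal M(b,b)-\mathcal M(a,b)$. The function $y\mapsto y\tanh(by)$ is even, with second derivative bounded by $2b$, and so the same holds for $\mathcal M(\cdot,b)$. Hence $|\mathcal M(b,b)-\mathcal M(a,b)|\le b|a^2-b^2|$. Integrating, the conditional divergence is at most $(a^2-b^2)^2/4$. Its mean is at most $\frac34\|\beta-\beta'\|^2\|\beta+\beta'\|^2$, which proves (E.1).

Let $e_1$ be the first coordinate vector. There is a $c$-separated set $\mathcal U$ of unit vectors orthogonal to $e_1$, with $\log|\mathcal U|\ge ck$, as follows. In the sparse case, take a Varshamov–Gilbert packing of $(s-1)$-sparse vectors. In the matrix case, assume $p_2\ge p_1$ and use a volume packing among matrices supported on the first $\theta$ rows.

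For a small constant $c'$, put
$$\eta=c'\min\{\rho,\mu^{-1}\sqrt{k/n}\},\qquad\beta_u=\sqrt{\rho^2-\eta^2}\,e_1+\eta u\quad(u\in\mathcal U).$$
These points lie in $\Theta$ and within $\rho/32$ of $\rho e_1$. They are $c\eta$-separated, even up to sign. By (E.1), their pairwise $n$-sample divergences are at most $12c'^2k$. Fano's inequality finishes the proof. ∎

## F Supporting Lemmas

The first two lemmas are quoted results.

**Lemma F.1** (Dirksen, 2015, Theorem 5.5, combined with Talagrand's majorizing measure theorem). Let $F$ be a continuous random function on a compact Euclidean set $T$. Suppose that $\|F(z)\|_{\psi_2}\le1$ and $\|F(z)-F(z')\|_{\psi_2}\le\|z-z'\|$. Let $w(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle$ be the Gaussian width. For $x\ge1$, with probability at least $1-e^{-x}$,
$$\sup_{z\in T}|(\mathbb E_n-\mathbb E)F(z)^2|\le C\Big(\frac{w(T)+\sqrt x}{\sqrt n}+\frac{w(T)^2+x}n\Big).$$

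**Lemma F.2** (Daskalakis et al., 2017, Theorems 1 and 2). In any dimension, let $\mathcal M(a,b)=\mathbb E[y\tanh\langle y,b\rangle]$ for $y\sim N(a,I)$. Then $\mathcal M(a,a)=a$. If $\langle a,b\rangle>0$, then
$$\|\mathcal M(a,b)-a\|\le\exp\Big(-\tfrac12\min\big\{\|b\|,\ \langle a,b\rangle/\|b\|\big\}^2\Big)\|b-a\|.$$

**Lemma F.3.** The four penalties of Section 3.1.1 satisfy Condition 1 with $\Psi^2=s$, $s\log(2ep/s)$, $2\theta$ and $1$, respectively, and the listed values of $w$ are valid.

*Proof.* Suppose that $\mathcal R$ is decomposable over $(\mathcal S,\bar{\mathcal S})$ and $\beta^*\in\mathcal S$. Then
$$\mathcal R(\beta^*+u)-\mathcal R(\beta^*)\ge\mathcal R(u_{\bar{\mathcal S}^\perp})-\mathcal R(u_{\bar{\mathcal S}})\ge\mathcal R(u)-2\mathcal R(u_{\bar{\mathcal S}}).$$
This covers the $\ell_1$ and nuclear norms, whose bounds on $w$ are standard. For $\mathcal P=0$, take $\mathcal R=\|\cdot\|$.

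For the sorted norm, put $\omega_j=\sqrt{\log(2p/j)}$. The norm is a maximum over assignments of these weights to coordinates. Assign the first $s$ weights in decreasing order of $|\beta^*|$, and the rest in decreasing order of $|u|$. This gives
$$\mathcal R(\beta^*+u)-\mathcal R(\beta^*)\ge\mathcal R(u)-2\sum_{j\le s}\omega_j|u|_{(j)}.$$
Now use Cauchy–Schwarz and $\sum_{j\le s}\omega_j^2\le s\log(2ep/s)$.

To bound $w$, let $A=p^{-1}\sum_ie^{g_i^2/4}$, so that $A\ge1$ and $\mathbb EA=\sqrt2$. Then $|g|_{(j)}^2\le4\log(pA/j)$. Hence
$$\mathbb E\mathcal R^*(g)^2\le\mathbb E\max_j|g|_{(j)}^2/\omega_j^2\le4+4\,\mathbb E\log_2A\le6.\qquad∎$$

**Lemma F.4.** Let $k\le n$. Suppose that the score is centered and equals a fixed vector plus $\sum_{j\le J}\xi_jX_j$, for random scalars $\xi_j$ and vectors $X_j$ with $\sum_j\|\xi_j\|_{\psi_2}\|X_j\|_{\psi_2}\le K$. Then Condition 2 holds with $K_0=CK$ and $\delta=4Je^{-k}$.

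*Proof.* Apply Lemma 5.1 to $F=\xi_j$ and $G=\langle X_j,u\rangle$, with $h=1$ and $x=k$. Given $u\ne0$, evaluate the bound at $(u/a,0)$, where $a=\max\{\|u\|,w\mathcal R(u)/\sqrt n\}$. There $\vartheta\le2$, so
$$\langle\nabla Q_n(\beta^*|\beta^*),u\rangle\le CK\Big(\frac{w\mathcal R(u)}{\sqrt n}+a\sqrt{\frac kn}\Big)\le CK\frac w{\sqrt n}\big(2\mathcal R(u)+\Psi\|u\|\big).\qquad∎$$
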